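# A SHORT PROOF OF THE PERFORMANCE BOUND FOR LINEAR PROGRAMMING WITH ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the bound of Levina, Levin, McGill and Nediak for Vovk's aggregating algorithm on sequences of linear programs. It combines a scaling observation of Blum and Kalai with two applications of Jensen's inequality, and needs no tuned parameter, exponential estimate or beta integral. The unspecified constant in the bound becomes zero, and the dimension of the feasible set replaces the number of its vertices.

**Keywords:** Linear programming; online learning; aggregating algorithm; universal portfolios.

## 1. Introduction.

A planner who solves the same LP model every day often has to commit to a solution before that day's prices are known. Levina, Levin, McGill and Nediak [6] proposed to use a weighted average of all feasible solutions, with weights maintained by the Aggregating Algorithm (AA) of Vovk [8]. Their main theorem states that, for any price sequence of length $T$, the geometric mean of the resulting payoffs is within a factor $1-O(\ln T/T)$ of that of the best fixed solution. Its proof is in a separate online appendix, which we have not consulted.

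The closest earlier work concerns the universal portfolios of Cover [2], for which the feasible set is a simplex and the learning rate $\eta$ is 1. The sharp bound for the uniform prior in that case is in [3], and the connection with the AA is developed in [9]. The simplest analysis known to us is that of Blum and Kalai [1]. They observe that a copy of the feasible set, shrunk towards a good solution, has known volume and contains only good solutions. This observation has been used in two ways. The first selects one copy, tunes its size to the horizon, and applies the estimate $(1+1/T)^T\le e$. It is extended to convex sets in [5, Theorem 7]; see also [4, Theorem 4.4]. The second integrates over all sizes and evaluates a beta integral. The resulting bound was recently extended to convex sets in [7, Theorem 4.5].

For a set of dimension $d$, the regret bounds stated in [4, 5, 7] are of order $(d/\eta)\ln T$. The theorem of [6] has $\ln(\eta T+k)$ in place of $\ln T$, where $k$ is the number of vertices, so these statements do not imply it uniformly in $\eta$. Their proofs adapt at once, however, and we regard them as the standard of comparison.

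In this paper, we keep the observation of [1] and the usual weight argument of [8], and simplify the remaining step. Jensen's inequality moves the dimension outside the integral over sizes, after which only a single power function has to be integrated. We have not seen this shortcut in the present context, and it is the only novelty we claim for the proof. The gain over [1] is modest. Compared with the second method, our proof removes the beta integral. Compared with the first, it removes the tuning, the exponential estimate and the lost factor $e$, but is of about the same length.

Section 2 defines the problem and the algorithm. Section 3 states the bound and discusses the learning rate. All proofs are given in the Appendix.

## 2. Problem Description.

Let $X=\{\mathbf x\in\mathbb R^n:\mathbf A\mathbf x\le\mathbf b\}$ be nonempty and bounded, with dimension $d$ and $k$ vertices. Since $X$ is the convex hull of its vertices, $d\le k-1$. Cost vectors come from a set $\Omega\subseteq\mathbb R^n$, and, as in [6], we assume that

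$$\mathbf c^\top\mathbf x\ge 0\qquad(\mathbf c\in\Omega,\ \mathbf x\in X).\tag{1}$$

At each stage $t=1,\dots,T$, the decision maker picks $\mathbf x_t\in X$, then observes an arbitrary $\mathbf c_t\in\Omega$ and earns $\mathbf c_t^\top\mathbf x_t$.

The AA has a learning rate $\eta\in(0,1]$. It starts from the uniform distribution $\mathsf P_0$ on $X$, that is, normalized $d$-dimensional volume in the affine hull of $X$. Its decisions and weights are

$$\mathbf x_t=\frac{1}{\mathsf P_{t-1}(X)}\int_X\theta\,\mathsf P_{t-1}(d\theta),\qquad \mathsf P_t(d\theta)=(\mathbf c_t^\top\theta)^\eta\,\mathsf P_{t-1}(d\theta).\tag{2}$$

By convexity, $\mathbf x_t\in X$. In the degenerate case $\mathsf P_{t-1}(X)=0$, any feasible $\mathbf x_t$ may be used. The algorithm and a fixed solution $\theta\in X$ are scored by

$$G_T(\mathrm{AA})=\Big(\prod_{t=1}^T\mathbf c_t^\top\mathbf x_t\Big)^{1/T},\qquad G_T(\theta)=\Big(\prod_{t=1}^T\mathbf c_t^\top\theta\Big)^{1/T}.$$

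The theorem of [6] also calls the rate $\eta=1$ optimal. The following instance, taken from Example 1 of [6], shows that this must refer to the guarantee and not to each individual sequence.

**Example 1.** Let $X$ be the segment joining $(1,0)$ and $(0,1)$, and let $\mathbf c_1=(1,0)$, $\mathbf c_2=(0,1)$. The AA earns $1/2$ and then $1/(\eta+2)$. On this sequence, smaller rates do better.

## 3. Analysis for the pool of all feasible solutions.

The analysis compares both scores with the integral of a power of $G_T$. The first comparison does not involve the algorithm.

**Lemma 1.** *For any $\mathbf c_1,\dots,\mathbf c_T\in\Omega$, $\boldsymbol\delta\in X$ and $s>0$,*

$$\int_X G_T(\theta)^s\,\mathsf P_0(d\theta)\ \ge\ \frac{G_T(\boldsymbol\delta)^s}{(s+1)^d}.$$

The second is the standard property of the AA (see [8] and [6, Proposition 1]). We prove it as well.

**Proposition 1.** *For any $\mathbf c_1,\dots,\mathbf c_T\in\Omega$ and $\eta\in(0,1]$,*

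$$G_T(\mathrm{AA})^{\eta T}\ \ge\ \int_X G_T(\theta)^{\eta T}\,\mathsf P_0(d\theta).$$

Together they give Theorem 1 of [6] in a stronger form.

**Theorem 1.** *For any $\eta\in(0,1]$, $T\ge1$, $\mathbf c_1,\dots,\mathbf c_T\in\Omega$ and $\boldsymbol\delta\in X$, the algorithm (2) satisfies*

$$G_T(\mathrm{AA})\ \ge\ G_T(\boldsymbol\delta)\exp\Big\{-\frac{d\,\ln(\eta T+1)}{\eta T}\Big\}.\tag{3}$$

*In particular, with $B=0$, and hence with any $B\ge0$,*

$$G_T(\mathrm{AA})\ \ge\ G_T(\boldsymbol\delta)\exp\Big\{-\frac1T\Big(\frac{k-1/2}{\eta}\ln(\eta T+k)+\frac B\eta\Big)\Big\}.\tag{4}$$

*The rate $\eta=1$ is optimal: it maximizes the right-hand sides of both (3) and (4).*

Inequality (4) is the bound of [6]. The difference between (3) and (4) can be large, since a $d$-dimensional cube has $k=2^d$ vertices.

One may ask whether $\eta=1$ is best for the actual worst-case performance, and not only for these bounds. A constant cost vector shows that it is. Fix $d\ge1$ and $T\ge2$. Let $\rho(\eta)$ be the infimum of $G_T(\mathrm{AA})/G_T(\boldsymbol\delta)$ over all $d$-dimensional polytopes $X$, all cost sequences satisfying (1), and all $\boldsymbol\delta\in X$ with $G_T(\boldsymbol\delta)>0$. The next statement is a supplement and is not used in the proof of Theorem 1. The value of $\rho(1)$ is already known from [3, 7].

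**Proposition 2.** *For $0<\eta<1$, we have $\rho(\eta)<\rho(1)=\binom{T+d}{d}^{-1/T}$.*

## Appendix. Proofs.

**Proof of Lemma 1.** The claim is trivial if $d=0$ or $G_T(\boldsymbol\delta)=0$. Otherwise put $F(\theta)=(G_T(\theta)/G_T(\boldsymbol\delta))^s$. Following [1], consider for $0<u<1$ the set

$$X_u=u\boldsymbol\delta+(1-u)X.$$

It lies in $X$ by convexity, and $\mathsf P_0(X_u)=(1-u)^d$ by scaling. By (1), every $\theta\in X_u$ satisfies $\mathbf c_t^\top\theta\ge u\,\mathbf c_t^\top\boldsymbol\delta$ for all $t$, so $F\ge u^s$ on $X_u$. Applying this with $u=v^{1/s}$, and then Jensen's inequality for the convex function $y\mapsto y^d$ on $[0,1]$, we get

$$
\begin{aligned}
\int_X F\,d\mathsf P_0=\int_0^\infty\mathsf P_0\{F\ge v\}\,dv\ &\ge\ \int_0^1\big(1-v^{1/s}\big)^d\,dv\\
&\ge\ \Big(\int_0^1\big(1-v^{1/s}\big)\,dv\Big)^d=\frac1{(s+1)^d}.
\end{aligned}\tag{5}
$$

∎

**Proof of Proposition 1.** By (1) and $\eta\le1$, the function $\theta\mapsto(\mathbf c_t^\top\theta)^\eta$ is concave on $X$. Since $\mathbf x_t$ is the mean of the normalized measure $\mathsf P_{t-1}$, Jensen's inequality gives

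$$\mathsf P_t(X)=\int_X(\mathbf c_t^\top\theta)^\eta\,\mathsf P_{t-1}(d\theta)\ \le\ (\mathbf c_t^\top\mathbf x_t)^\eta\,\mathsf P_{t-1}(X).$$

If $\mathsf P_{t-1}(X)=0$, both sides vanish. Iterating from $\mathsf P_0(X)=1$ yields $\mathsf P_T(X)\le G_T(\mathrm{AA})^{\eta T}$. By (2), $\mathsf P_T(X)=\int_XG_T(\theta)^{\eta T}\,\mathsf P_0(d\theta)$. ∎

**Proof of Theorem 1.** With $s=\eta T$, Proposition 1 and Lemma 1 give

$$G_T(\mathrm{AA})^s\ge(s+1)^{-d}\,G_T(\boldsymbol\delta)^s.$$

Taking $s$-th roots proves (3), and (4) follows from $0\le d\le k-1$.

The exponents in (3) and (4) have the form $-h(\eta T)/(\eta T)$, with $h(s)=d\ln(s+1)$ and $h(s)=(k-\frac12)\ln(s+k)+B$, respectively. In both cases $h$ is concave and $h(0)\ge0$, so $h(\eta T)\ge\eta\,h(T)$. Hence each exponent is largest at $\eta=1$. ∎

**Proof of Proposition 2.** This supplement concerns exact values, so here we do evaluate the beta integral. For $s>0$, let

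$$I(s)=\int_0^1(1-v^{1/s})^d\,dv=s\int_0^1u^{s-1}(1-u)^d\,du=\frac{d!}{(s+1)\cdots(s+d)},$$

and put $I(0)=1$. Proposition 1 and the first line of (5) give $\rho(1)^T\ge I(T)=\binom{T+d}{d}^{-1}$.

Now let $X$ be the probability simplex in $\mathbb R^{d+1}$, and let $\boldsymbol\delta$ and every $\mathbf c_t$ equal the first unit vector. Then $G_T(\boldsymbol\delta)=1$ and $\{\theta\in X:\theta_1\ge u\}=X_u$, so $\int_X\theta_1^s\,\mathsf P_0(d\theta)=I(s)$. By (2),

$$\mathbf c_t^\top\mathbf x_t=\frac{I(\eta(t-1)+1)}{I(\eta(t-1))}=\frac{\eta(t-1)+1}{\eta(t-1)+d+1}\ \le\ \frac{t}{t+d},$$

with strict inequality when $\eta<1$ and $t\ge2$. Since $\prod_{t=1}^Tt/(t+d)=I(T)$, we obtain $\rho(1)^T\le I(T)$, and $\rho(\eta)^T<I(T)$ for $\eta<1$. ∎
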